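# NEAR-OPTIMAL SENSITIVITY AND DIMENSION-FREE CORESETS FOR AXIS-ALIGNED PROJECTIVE CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider clustering $n$ arbitrary points of $\mathbb R^d$ by $k$ axis-aligned $j$-dimensional affine subspaces, with distances raised to a fixed power $z\ge1$. For $1\le z\le2$, we determine the worst-case total sensitivity for all $j\ge1$, $k\ge2$ and $n$, up to a factor polynomial in $\min\{j,k\}$. It is the minimum of $n$ and
$$k\binom{j+k}{k}+k\binom{j+k-1}{k-1}\frac{\log n}{\log(2+k/j)}.$$
The previous upper and lower bounds differed by a factor superexponential in $\min\{j,k\}$. For constant $k$, our result is the tight bound $\Theta(j^k+j^{k-1}\log n)$. For $z>2$, the upper bound holds with an extra factor $(j+1)^{z/2-1}$. For every $z\ge1$, we also construct $\epsilon$-coresets whose size is the sensitivity bound times $\widetilde O(kj/\epsilon^2)$, with no dependence on $d$.

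## 1 INTRODUCTION

Projective clustering describes a dataset by several low-dimensional affine subspaces. In its axis-aligned form, which goes back to Aggarwal et al. (1999), each cluster may ignore $j$ features of its own choice. Formally, a *flat* is a set $\{u\in\mathbb R^d:u_I=a\}$ with $|I|=d-j$, and a *query* is a tuple $F=(F_1,\dots,F_k)$ of flats. Its cost on a finite set $X$ is
$$\phi_F(X)=\sum_{x\in X}\phi_F(x),\qquad \phi_F(x)=\min_i d(x,F_i)^z.$$

An *$\epsilon$-coreset* is a nonnegatively weighted subset of $X$ whose weighted cost lies in $(1\pm\epsilon)\phi_F(X)$ for every $F$. Coresets are usually built by sampling according to the sensitivities, and their size is then governed by the total sensitivity:
$$\sigma_X(x)=\sup_F\frac{\phi_F(x)}{\phi_F(X)},\qquad S(X)=\sum_{x\in X}\sigma_X(x).$$

For arbitrarily oriented subspaces, the general bounds of Varadarajan & Xiao (2012) and Tukan et al. (2022) assume bounded integer coordinates. Anonymous (2026) showed that axis alignment makes this assumption unnecessary. Put $r=\min\{j,k\}$ and $\eta_z=\max\{z/2-1,0\}$. For $k\ge2$, that paper proves
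$$S(X)\le\begin{cases}(j+1)^{z/2}(C_zk)^{j+1}\,\overline\Lambda,&j\le k,\\ k(j+1)^{k+\eta_z}(C_zk)^k\,\overline\Lambda,&j>k,\end{cases}\tag{1}$$
where $\overline\Lambda\asymp\log n/\log(2k/r)$ for large $n$. Its coresets are larger than (1) by a factor $\widetilde O_z(kd/\epsilon^2)$. To our knowledge these are the best earlier bounds.

They leave three gaps. When $j=k$, the upper bound grows like $k^k$ and the known lower bound like $4^k$. When $k$ is constant, the coefficient of $\log n$ lies between $j^{k-1}$ and $j^k$, even for $z\le2$. Finally, the coreset size is linear in $d$. We address all three.

**Our Results.** Throughout, $1\le j<d$, $k\ge2$ and $n\ge2$. Define
$$\Psi=\Psi_{j,k}(n)=k\left[\binom{j+k}{k}+\binom{j+k-1}{k-1}\frac{\log n}{\log(2+k/j)}\right],\qquad \overline S=r^{z+1}(j+1)^{\eta_z}\,\Psi.$$

**Theorem 1** (Summary of Theorems 3, 7 and 10). *Fix $z\ge1$.*

1. *Every $X\subset\mathbb R^d$ with $|X|\le n$ satisfies $S(X)=O_z(\overline S)$.*
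2. *A randomized algorithm finds, with probability $0.9$, an $\epsilon$-coreset of size $O_z\big(\overline S\,kj\,\epsilon^{-2}\log^4(\overline S/\epsilon)\big)$.*
3. *For some $X\subset\mathbb R^{j+1}$ with $|X|\le n$, both $S(X)$ and the size of every $\frac14$-coreset are $\Omega(\min\{n,r^{-4}\Psi\})$.*

Since $\binom{j+k}{k}\le(2\max\{j,k\})^r/r!$, part 1 improves (1) by a factor of at least $r^{(1-o(1))r}$ for every $z$. For $z\le2$, parts 1 and 3 agree up to $r^{O(1)}$. For $z>2$, a further gap of $(j+1)^{\eta_z}$ remains. We do not claim that the overhead in part 2 is optimal.

| Regime | Earlier upper bound | Earlier lower bound | This paper |
|---|---|---|---|
| constant $k$, $n\ge j^k$ | $O(j^k\log n)$ | $\Omega(j^k+j^{k-1}\log n)$ | $\Theta(j^k+j^{k-1}\log n)$ |
| $j=k$, large $n$ | $k^{k+o(k)}\log n$ | $4^kk^{-O(1)}\log n$ | $4^kk^{\pm O(1)}\log n$ |
| $k\ge j^2$, large $n$ | $(Ck)^{j+1}\log_kn$ | $\Omega((k/j)^{j+1}\log_kn)$ | $j^{\pm O(1)}\dfrac{k^{j+1}}{j!}\log_kn$ |

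Table 1: Worst-case total sensitivity for $1\le z\le2$. The earlier bounds are from Anonymous (2026).

The proof of (1) removes one coordinate at a time and pays a factor $C_zk$ for each. We treat all coordinates at once. We sample points according to their sensitivities, round their queries to nested random grids, and show that many sampled points give linearly independent functionals on a space of polynomials. Subtracting the polynomial of an optimal query lowers the degree by one, which produces the correct coefficient of $\log n$.

### 1.1 Other Related Work

Our rank argument is modelled on the algebraic proofs of skew set-pair inequalities (Lovász, 1977; Frankl, 1982) and on sparsification by low-degree polynomials (Jansen & Pieterse, 2019). Those arguments concern exact incidences, whereas ours are approximate and occur at many scales. We also use randomly shifted grids (Arora, 1998), sampling in the style of Clarkson & Shor (1989), and rescaling by exponential variables (Andoni, 2017; Woodruff & Zhang, 2013).

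A factor comparable to $\binom{j+k}{k}$ appears in the coresets of Braverman et al. (2021) for clustering with missing values, where the flats are the data rather than the centers. Dimension-free coresets are known for point centers and for a single subspace (Sohler & Woodruff, 2018; Huang et al., 2024; Lin et al., 2026).

## 2 PRELIMINARIES

**Notation.** Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $0/0=0$. The symbol $\lesssim_z$ hides a factor depending only on $z$. Occurrences in a multiset count as different elements, and $\psi(Y)=\sum_{y\in Y}\psi(y)$.

Fix a query $B$ with $\phi_B(X)\le2^z\phi_F(X)$ for all $F$. The cheapest query whose flats pass through input points has this property. Indeed, translating a flat to the nearest point of its cluster at most doubles each distance in that cluster.

Let $C$ be a nonempty cluster of $B$. After translating and permuting coordinates, its flat is $\mathbb R^j\times\{0\}$. Write $x=(y_x,v_x)$ for $x\in C$, and put
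$$\Delta_C=\sum_{x\in C}\|v_x\|^z,\qquad \Gamma_C(F)=\phi_F(C)+\Delta_C.$$
Let $v^J$ denote $v$ with its coordinates in $J$ set to zero. Every flat $F_i$ satisfies
$$d((y,v),F_i)^2=\|(y-a_i)_{I_i}\|^2+\|v^{J_i}-b_i\|^2\tag{2}$$
for some vectors $a_i,b_i$, some $I_i\subseteq[j]$, and some $J_i$ with $|J_i|\le j$.

We give every $y\in\mathbb R^j$ a dummy coordinate $y_0=0$. A *local query* is a function
$$\psi(y)=\min_{i\in[k]}\|(y-a_i)_{I_i}\|^z,\qquad 0\in I_i\subseteq\{0,\dots,j\},\quad a_i\in\mathbb R^{\{0,\dots,j\}}.$$
For a multiset $Y\subset\mathbb R^j$, let $\sigma^{\rm loc}_Y(y)=\sup_\psi\psi(y)/\psi(Y)$. The next lemma is the projection argument of Varadarajan & Xiao (2012), as applied by Anonymous (2026).

**Lemma 2.** *For every query $F$, we have $\sum_C\Gamma_C(F)\le(1+2^z)\phi_F(X)$. If $Y=\{y_x:x\in C\}$, then every $x\in C$ satisfies*
$$\phi_F(x)\le4^z\left(\sigma_Y^{\rm loc}(y_x)+\frac{\|v_x\|^z}{\Delta_C}\right)\Gamma_C(F).$$

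*Proof.* The first claim holds because $\sum_C\Delta_C=\phi_B(X)$. By (2), $\psi(y)=\phi_F((y,0))$ is a local query, with $a_{i,0}=\|b_i\|$. The triangle inequality gives $\phi_F(x)\le2^z(\psi(y_x)+\|v_x\|^z)$ and $\psi(Y)\le2^z\Gamma_C(F)$. Now use $\psi(y_x)\le\sigma_Y^{\rm loc}(y_x)\psi(Y)$ and $\Delta_C\le\Gamma_C(F)$. □

## 3 UPPER BOUNDS ON SENSITIVITY AND CORESET SIZE

We first reduce local queries to queries made of hyperplanes, and then bound the sensitivity of those. The sampling analysis is in Appendix A.

### 3.1 From Global to Hyperplane Sensitivity

**Theorem 3.** *Every $X\subset\mathbb R^d$ with $|X|\le n$ satisfies $S(X)\lesssim_z r^{z+1}(j+1)^{\eta_z}\Psi_{j,k}(n)$.*

A *hyperplane query* consists of $k$ pairs $(t_i,a_i)\in\{0,\dots,j\}\times\mathbb R$. We identify it with the function $f(y)=\min_i|y_{t_i}-a_i|$. A pair with $t_i=0$ contributes a constant to this minimum. For a multiset $Y\subset\mathbb R^j$, put
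$$\operatorname{cost}_Y(f)=\sum_{y\in Y}f(y)^z,\qquad \tau_Y(x)=\sup_f\frac{f(x)^z}{\operatorname{cost}_Y(f)}.$$
Constant queries show that $\tau_Y(x)$ and $\sigma^{\rm loc}_Y(x)$ are at least $1/|Y|$.

**Lemma 4.** *There are a number $\kappa=O(r(j+1)^{\eta_z})$ and a random positive diagonal matrix $D$, whose law depends only on $j,k,z$, such that for every finite multiset $Y\subset\mathbb R^j$ and every $x\in Y$,*
$$\Pr\big[\sigma_Y^{\rm loc}(x)\le\kappa\,\tau_{DY}(Dx)\big]\ge1/4.$$

*Proof.* Fix a local query with $\psi(x)/\psi(Y)\ge\sigma^{\rm loc}_Y(x)/2$.

If $j\le k$, take $D$ to be the identity and argue as in Anonymous (2026, Lemma 6). Let $t_i\in I_i$ maximize $|x_t-a_{i,t}|$. The pairs $(t_i,a_{i,t_i})$ form a query $f$ with $f^z\le\psi$ and $f(x)^z\ge(j+1)^{-z/2}\psi(x)$. The claim follows because $(j+1)^{z/2}\le2r(j+1)^{\eta_z}$.

Suppose that $j>k$. Put $p=\max\{2,z\}$ and
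$$u_{i,t}(y)=|y_t-a_{i,t}|^p,\qquad H_i(y)=\sum_{t\in I_i}u_{i,t}(y),\qquad \widetilde\psi(y)=\min_iH_i(y)^{z/p}.$$
Comparing the $\ell_2$ and $\ell_p$ norms gives $\widetilde\psi\le\psi\le(j+1)^{\eta_z}\widetilde\psi$. In particular, every $H_i(x)$ is positive.

Let $E_0,\dots,E_j$ be independent standard exponential variables, and let $D$ multiply coordinate $t$ by $E_t^{-1/p}$. Among the $t\in I_i$ with $u_{i,t}(x)>0$, let $t_i$ minimize $E_t/u_{i,t}(x)$. Set $V_i=H_i(x)E_{t_i}/u_{i,t_i}(x)$. For each fixed $i$, the standard facts about minima of exponentials show that $V_i$ is standard exponential, that it is independent of $t_i$, and that $\Pr[t_i=t]=u_{i,t}(x)/H_i(x)$. We do not need independence between different $i$.

The pairs $(t_i,a_{i,t_i}E_{t_i}^{-1/p})$ form a query $f$ with
$$f(Dy)^p=\min_i\frac{H_i(x)}{V_i}\cdot\frac{u_{i,t_i}(y)}{u_{i,t_i}(x)}.$$
Let $\mathcal E$ be the event that all $V_i$ lie in $[1/(4k),\log(4k)]$, and put $\Lambda=1+\log(4k)$. A union bound gives $\Pr[\mathcal E]\ge1/2$. On $\mathcal E$ we have $f(Dx)^z\ge\widetilde\psi(x)/\Lambda$. Moreover, for all $y$ and $i$,
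$$\mathbb E\big[\mathbf 1_{\mathcal E}f(Dy)^p\big]\le\mathbb E\big[V_i^{-1}\mathbf 1_{V_i\ge1/(4k)}\big]\,H_i(y)\le\Lambda H_i(y).$$
Since $z\le p$, Jensen's inequality gives $\mathbb E[\mathbf 1_{\mathcal E}\operatorname{cost}_{DY}(f)]\le\Lambda\widetilde\psi(Y)$. By Markov's inequality, with probability at least $1/4$ the event $\mathcal E$ holds and $\operatorname{cost}_{DY}(f)\le4\Lambda\widetilde\psi(Y)$. In that case
$$\tau_{DY}(Dx)\ge\frac{\psi(x)}{4\Lambda^2(j+1)^{\eta_z}\psi(Y)}.$$
Finally, $\Lambda^2=O(k)=O(r)$. □

### 3.2 Hyperplane Sensitivity via Polynomials

The main step is the following estimate.

**Lemma 5.** *Every multiset $Y\subset\mathbb R^j$ of at most $n$ points satisfies $\sum_{x\in Y}\tau_Y(x)\lesssim_z r^z\Psi/k$.*

*Proof.* Put $A=256r$ and $h=\lfloor k/j\rfloor$, so that $h+1\ge k/r$. For each $x\in Y$, choose a query $f_x$ with
$$w_x:=\frac{f_x(x)^z}{\operatorname{cost}_Y(f_x)}\ge\frac{\tau_Y(x)}2.$$
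Then $1/(2n)\le w_x\le1$. Let $R_x=f_x(x)>0$ and $\rho_x=R_x/A$. It suffices to bound $\sum_xw_x$.

*Step 1: reference queries.* The *type* of a query is the multiset $\{t_1,\dots,t_k\}$. There are $\binom{j+k}{k}$ types. Fix a query of minimum cost in each type. One exists because the $a_i$ may be restricted to a compact interval containing all coordinate values. Let $g_x$ be the fixed query with the same type as $f_x$.

If $g_x(x)>\rho_x$, then $w_x\le A^zg_x(x)^z/\operatorname{cost}_Y(g_x)$. Summing one type at a time gives
$$\sum_{x:\,g_x(x)>\rho_x}w_x\le A^z\binom{j+k}{k}.\tag{3}$$

Divide the remaining points into *bands*, within each of which the values $w_x$ differ by a factor of at most $h+2$. Since $(h+2)^2\ge2+k/j$, we need only $O(1+\log n/\log(2+k/j))$ bands. We will prove that every band $Z$ satisfies
$$\sum_{x\in Z}w_x\le32A^z\binom{j+k-1+h}{j}.\tag{4}$$
The lemma follows from (3) and (4), because
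$$\binom{j+k-1+h}{j}\le\Big(1+\frac jk\Big)^h\binom{j+k-1}{j}\le e\binom{j+k-1}{k-1}.$$

*Step 2: a random subset of the band.* Define
$$U_x=\{y\in Y:f_x(y)>\rho_x\text{ or }g_x(y)>\rho_x\}.$$
We have $|U_x|\rho_x^z\le\operatorname{cost}_Y(f_x)+\operatorname{cost}_Y(g_x)\le2R_x^z/w_x$. Hence
$$|U_x|\,w_x\le2A^z.\tag{5}$$

Order $Z$ by nonincreasing $R_x$, breaking ties arbitrarily. Let $\ell_x$ be the integer power of two in $(R_x/8,R_x/4]$, and choose $\omega$ uniformly from $[0,\max_x\ell_x)$. Let $\mathcal G_x$ partition $\mathbb R$ into the *cells* $[\omega+i\ell_x,\omega+(i+1)\ell_x)$, $i\in\mathbb Z$. If $y$ precedes $x$, then $\mathcal G_x$ refines $\mathcal G_y$.

Each of the $2k$ pairs $(t,a)$ of $f_x$ and $g_x$ defines a *slab of $x$*, namely the interval $[a-\rho_x,a+\rho_x]$ in coordinate $t$. A slab meets one or two cells of $\mathcal G_x$. Call it *split* if it meets two.

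Mark each $x\in Z$ with probability $w_x/(16A^z)$, independently of the other points and of $\omega$. Call $x$ *good* if it is marked and the following conditions hold.

- (a) No marked predecessor $y$ of $x$ has $\|y-x\|_\infty\le R_x/4$.
- (b) The number of split slabs of $x$, plus the number of marked predecessors of $x$ in $U_x$, is at most $h$.

To handle (a), let $W$ be the set of predecessors within $\ell_\infty$-distance $R_x/4$ of $x$. For $y,y'\in W$, we have $f_y(y')\ge R_y-R_x/2\ge R_y/2>\rho_y$. Thus $W\subseteq U_y$, and (5) gives $w_y\le2A^z/|W|$ for each $y\in W$. So (a) fails with probability at most $1/8$.

For (b), a slab is split with probability $2\rho_x/\ell_x\le16/A$. The expected number of split slabs is therefore at most $k/(8r)\le(h+1)/8$. By (5), the expected number of marked predecessors in $U_x$ is at most
$$|U_x|\frac{(h+2)w_x}{16A^z}\le\frac{h+1}4.$$
By Markov's inequality, (b) fails with probability at most $3/8$.

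Neither condition depends on the mark of $x$. Hence the expected number of good points is at least $\sum_{x\in Z}w_x/(32A^z)$.

*Step 3: the number of good points.* Let $\mathcal P$ be the space of real polynomials in $\xi_1,\dots,\xi_j$ of degree at most $k-1+h$. Its dimension is $\binom{j+k-1+h}{j}$. To prove (4), we show that no outcome has more than $\dim\mathcal P$ good points.

Fix an outcome and list its good points in order as $x^1,x^2,\dots$. Call $\lambda:\mathbb R\to\mathbb R$ *adapted to $x$* if it is constant on each cell of $\mathcal G_x$ and takes different values on different cells. We apply $\lambda$ to points coordinatewise. We prove by induction on $s$ that, for some $\lambda$ adapted to $x^s$, the evaluations at $\lambda(x^1),\dots,\lambda(x^s)$ are linearly independent functionals on $\mathcal P$.

Put $x=x^s$. If $s=1$, take any $\lambda$ adapted to $x$. Otherwise, start with the map given by the induction hypothesis, which is constant on the cells of the finer grid $\mathcal G_x$. Linear independence is the nonvanishing of a minor, so it survives small perturbations. Perturbing the values cell by cell makes $\lambda$ adapted to $x$ and keeps the first $s-1$ evaluations independent. It remains to find a polynomial in $\mathcal P$ that vanishes at $\lambda(x^1),\dots,\lambda(x^{s-1})$ but not at $\lambda(x)$.

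For a coordinate $t$ and a cell $c\in\mathcal G_x$, put $L_{t,c}=\xi_t-\lambda(c)$, where $\xi_0$ denotes the constant $\lambda(0)$. Then
$$L_{t,c}(\lambda(y))=0\iff y_t\in c.$$
For each slab of $x$, say in coordinate $t$, call one of the cells that it meets *primary*. Choose the cell containing $x_t$ whenever the slab meets that cell. The other cell of a split slab is *secondary*, and it never contains $x_t$.

Let $P_f$ be the product of the forms $L_{t,c}$ over the primary cells of the $k$ slabs from $f_x$. Define $P_g$ in the same way from $g_x$. The two queries have the same type, so $P_f$ and $P_g$ have the same homogeneous part of degree $k$. This part is zero if the type contains $0$. Consequently,
$$\deg(P_f-P_g)\le k-1.$$

Let $Q$ be the product of two kinds of factors. Take one factor $L_{t,c}$ for each secondary cell. For each good predecessor $y\in U_x$, use (a) to choose $t$ with $|y_t-x_t|>R_x/4\ge\ell_x$, and take the factor $L_{t,c}$ with $y_t\in c$. By (b), $\deg Q\le h$. Hence $(P_f-P_g)Q\in\mathcal P$.

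We evaluate this polynomial at $\lambda(x)$.

- No factor of $Q$ vanishes, by construction.
- No factor of $P_f$ vanishes, since a slab from $f_x$ in coordinate $t$ is at distance at least $R_x-\rho_x\ge\ell_x$ from $x_t$.
- $P_g$ vanishes, since $g_x(x)\le\rho_x$ places $x$ in a slab from $g_x$, and hence in its primary cell.

The value at $\lambda(x)$ is therefore nonzero.

Now let $y$ be a good predecessor of $x$. If $y\in U_x$, then $Q(\lambda(y))=0$. Otherwise $y$ lies in a slab from $f_x$ and in a slab from $g_x$. If it lies in the secondary cell of either slab, then again $Q(\lambda(y))=0$. If not, it lies in both primary cells, and $P_f(\lambda(y))=P_g(\lambda(y))=0$. This completes the induction. □

*Proof of Theorem 3.* Fix a cluster $C$ and let $Y=\{y_x:x\in C\}$. By Lemmas 4 and 5,
$$\sum_{y\in Y}\sigma^{\rm loc}_Y(y)\le4\kappa\,\mathbb E\sum_{y\in Y}\tau_{DY}(Dy)\lesssim_z\overline S/k.$$
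Lemma 2 gives $\sigma_X(x)\lesssim_z\sigma_Y^{\rm loc}(y_x)+\|v_x\|^z/\Delta_C$ for $x\in C$. Sum over $x$ and over the at most $k$ clusters. □

### 3.3 From Sensitivity to Dimension-Free Coresets

We sample each cluster separately. In (2), the ambient dimension enters only through the residuals $v_x$. Sampling partly in proportion to $\|v_x\|^z$ makes it enough to approximate their effect with error proportional to $\|v_x\|$.

**Lemma 6.** *Let $C$ be a cluster and $Y=\{y_x:x\in C\}$. Suppose that $s_x\ge\sigma_Y^{\rm loc}(y_x)$ and $\sum_{x\in C}s_x\le T$, where $T\ge j+k$. Put*
$$p_x=\frac12\left(\frac{s_x}{\sum_{x'\in C}s_{x'}}+\frac{\|v_x\|^z}{\Delta_C}\right),$$
*or $p_x=s_x/\sum_{x'}s_{x'}$ if $\Delta_C=0$. Let $\epsilon,\delta\in(0,1/2)$ and $L=\log(T/\epsilon)$. Draw $x_1,\dots,x_m$ independently from $p$, where*
$$m\ge c_zT\epsilon^{-2}\big(kjL+kL^4+\log(1/\delta)\big)$$
*and $c_z$ is a sufficiently large constant. With probability at least $1-\delta$, every query $F$ satisfies*
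$$\left|\frac1m\sum_{i=1}^m\frac{\phi_F(x_i)}{p_{x_i}}-\phi_F(C)\right|\le\epsilon\,\Gamma_C(F).$$

**Theorem 7.** *Let $\epsilon,\delta\in(0,1/2)$ and $L=\log(\overline S/\epsilon)$. Given $X\subset\mathbb R^d$ with $|X|\le n$, a randomized algorithm returns, with probability at least $1-\delta$, an $\epsilon$-coreset of size*
$$O_z\!\left(\frac{\overline S}{\epsilon^2}\Big(kjL+kL^4+\log\frac1\delta\Big)\right).$$

Both statements are proved in Appendix A. Like the earlier construction, the algorithm uses enumeration. It computes the sampling probabilities in $(nd^j)^{O(k)}\log(1/\delta)$ operations.

## 4 LOWER BOUNDS ON SENSITIVITY AND CORESET SIZE

We work in $\mathbb R^{j+1}$, where flats are hyperplanes. A query with fewer than $k$ hyperplanes is completed by repetition. The proofs are in Appendix B.

A *separated system* consists of distinct locations $x_g$, positive integer multiplicities $m_g$, and queries $F_g$ such that
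$$\phi_{F_g}(x_g)>0,\qquad\sum_{g'\ne g}m_{g'}\phi_{F_g}(x_{g'})\le\tfrac14m_g\phi_{F_g}(x_g).$$
Its *mass* is $\sum_gm_g$. Deleting locations preserves these conditions.

**Lemma 8.** *A separated system with $N$ locations and mass $M$ yields a set $X$ of $M$ distinct points such that $S(X)\ge2N/3$ and every $\frac14$-coreset of $X$ has at least $N$ points.*

Anonymous (2026, Lemmas 10 and 12) gives one multiscale construction indexed by weak compositions and another indexed by a grid. The next lemma combines them by replacing each composition with a small grid. For $a=1$, its block count is essentially that of the composition construction. For $k\ge j^2$, the combination gains a factor $e^j/j^{O(1)}$ over the grid construction.

**Lemma 9.** *Let $q,a\ge1$, $K\ge0$ and $b=j+1-q\ge1$ be integers with*
$$aK+b(a-1)+2a\le k.\tag{6}$$
*Put $N=qa^{b+1}\binom{K+b-1}{K}$. If $n<N$, there is a separated system with $n$ locations and mass $n$. If $n\ge N$, there is one of mass at most $n$ whose number of locations is at least*
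$$\frac N3\left(1+\frac{\log(n/N)}{\log(8a+1)}\right).$$

Suitable parameters give a bound valid in every regime.

**Theorem 10.** *There is an absolute constant $c>0$ with the following property. For all $j\ge1$, $k,n\ge2$ and $z\ge1$, there is a set $X\subset\mathbb R^{j+1}$ with $|X|\le n$ for which both $S(X)$ and the size of every $\frac14$-coreset are at least $c\min\{n,r^{-4}\Psi_{j,k}(n)\}$.*

## A PROOFS FOR THE UPPER BOUNDS

For $u\in\mathbb R^m$, write $\|u\|_{(m)}=\|u\|/\sqrt m$. Let $\mathcal N_\infty$ and $\mathcal N_2$ denote covering numbers for $\|\cdot\|_\infty$ and $\|\cdot\|_{(m)}$. We use three standard facts.

**(F1)** A family of $s\ge1$ real polynomials of degree at most two in $\ell$ variables realizes at most $O(s)^\ell$ sign vectors in $\{-,0,+\}^s$ (Warren, 1968; Pollack & Roy, 1993).

**(F2)** Suppose that $\|u\|_{(m)}\le\varrho$ for all $u\in\mathcal A\subset\mathbb R^m$, and let $\zeta_i$ be independent random signs. The truncated form of the entropy bound of Dudley (1967) gives
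$$\mathbb E\sup_{u\in\mathcal A}\Big|\frac1m\sum_i\zeta_iu_i\Big|\lesssim\frac{\varrho}{\sqrt m}\left(1+\int_{1/\sqrt m}^1\sqrt{\log\mathcal N_2(\mathcal A,\varrho\alpha)}\,d\alpha\right).$$

**(F3)** Consider a class of $[0,M]$-valued functions on a finite probability space, each with variance at most $M$. Let $Z$ be the supremum, over the class, of the absolute error of the empirical mean of $m$ independent samples. With probability at least $1-e^{-t}$, we have $Z\lesssim\mathbb EZ+\sqrt{Mt/m}+Mt/m$ (Bousquet, 2002).

### A.1 Covering the Residuals

The next lemma plays the role of the additive terminal embedding of Huang et al. (2024). Its restriction to heavy coordinates adapts Anonymous (2026, Lemma 23).

**Lemma 11.** *Let $m\ge2$ and $v_1,\dots,v_m\in\mathbb R^{d-j}$. Let $\Theta\subseteq[-1,1]^m$ consist of the vectors*
$$\theta_{J,b}(i)=\frac{\|v_i^J-b\|-\|b\|}{\|v_i\|},\qquad|J|\le j,\quad b\in\mathbb R^{d-j}.$$
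*For $0<\alpha\le1$,*
$$\log\mathcal N_\infty(\Theta,\alpha)\lesssim j\log(mj/\alpha)+\alpha^{-2}\log^2(m/\alpha).$$

*Proof.* Indices with $v_i=0$ can be ignored. Call a coordinate $t$ *heavy* if $|v_{i,t}|\ge\alpha\|v_i\|/(2\sqrt j)$ for some $i$. There are at most $4mj/\alpha^2$ heavy coordinates. Deleting the other coordinates from $J$ changes $\theta_{J,b}$ by at most $\alpha/2$. So we need consider only $(1+4mj/\alpha^2)^j$ sets $J$. For each, it suffices to bound the size of a finite set $\mathcal B$ whose vectors $\theta_{J,b}$, $b\in\mathcal B$, are pairwise more than $\alpha/2$ apart.

Take independent standard Gaussian vectors $g_1,\dots,g_\ell$, and define
$$\widehat\theta_b(i)=\frac{\sqrt{\pi/2}}{\ell\,\|v_i\|}\sum_{s=1}^\ell\Big(|\langle g_s,v_i^J\rangle-\langle g_s,b\rangle|-|\langle g_s,b\rangle|\Big).$$
Its expectation is $\theta_{J,b}(i)$. The $s$th summand has absolute value at most $|\langle g_s,v_i^J\rangle|$, so it is subgaussian with parameter $O(\|v_i\|)$. For a suitable $\ell=O(\alpha^{-2}\log m)$, each $b$ therefore satisfies $\|\widehat\theta_b-\theta_{J,b}\|_\infty\le\alpha/8$ with probability at least $1/2$. Fix Gaussian vectors for which this holds for at least half of $\mathcal B$. The corresponding $\widehat\theta_b$ lie in $[-2,2]^m$ and are pairwise more than $\alpha/4$ apart.

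The vector $\widehat\theta_b$ is a function of $(\langle g_s,b\rangle)_s\in\mathbb R^\ell$. Cut the $s$th axis at $0$ and at the $m$ numbers $\langle g_s,v_i^J\rangle$. The function is affine on each resulting box, so its image lies in at most $(m+2)^\ell$ affine subspaces of dimension at most $\ell$. By a volume comparison in the induced norm, each subspace contains at most $(1+32/\alpha)^\ell$ of our separated vectors. Hence $|\mathcal B|\le2\big((m+2)(1+32/\alpha)\big)^\ell$. □

### A.2 Proof of Lemma 6

*Proof.* The claim is trivial for queries with $\Gamma_C(F)=0$. For the others, put
$$G_F(x)=\left(\frac{\phi_F(x)}{p_x\Gamma_C(F)}\right)^{1/z},\qquad M=2\cdot4^zT.$$
Lemma 2 and the definition of $p$ give
$$G_F^z\le M,\qquad\mathbb E_pG_F^z\le1,\qquad\|v_x\|\le2\big(p_x\Gamma_C(F)\big)^{1/z}.\tag{7}$$
We must show that $Z=\sup_F|m^{-1}\sum_iG_F(x_i)^z-\mathbb E_pG_F^z|$ is at most $\epsilon$. For large $c_z$, we have $m\ge jkM$.

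Fix the sample and let $\mathcal A=\{(G_F(x_i))_i\}_F$. We claim that, for $m^{-1/2}\le\alpha\le1$,
$$\log\mathcal N_\infty(\mathcal A,\alpha)\lesssim kj\log m+k\alpha^{-2}\log^2m.\tag{8}$$
Write $x_i=(y_i,v_i)$ and $c_l=\|b_l\|$. Then (2) becomes
$$d(x_i,F_l)^2=\|(y_i-a_l)_{I_l}\|^2+\big(c_l+\|v_i\|\theta_{J_l,b_l}(i)\big)^2.$$
Replace each $\theta_{J_l,b_l}$ by a nearest member $\theta^l$ of an $(\alpha/4)$-cover from Lemma 11, leaving $\gamma=\Gamma_C(F)^{1/z}$ unchanged. By (7), this turns $(G_F(x_i))_i$ into a vector $\widetilde G\in[0,M+1]^m$ at $\ell_\infty$-distance at most $\alpha/2$ from it.

Now fix $\theta^1,\dots,\theta^k$ and one of the $2^{jk}$ choices of $I_1,\dots,I_k$. Consider the polynomials
$$\|(y_i-a_l)_{I_l}\|^2+\big(c_l+\|v_i\|\theta^l(i)\big)^2-(\nu\alpha)^2p_{x_i}^{2/z}\gamma^2$$
for $i\in[m]$, $l\in[k]$ and integers $0\le\nu\le\lceil(M+1)/\alpha\rceil$. These are $m^{O(1)}$ quadratics in the $k(j+1)+1$ real variables $a_l,c_l,\gamma$. Their signs confine each coordinate of $\widetilde G$ to an interval of length $\alpha$. By (F1), there are $m^{O(kj)}$ sign vectors. Multiplying the numbers of choices proves (8).

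Put $W=1+Z$. Every $G\in\mathcal A$ satisfies $m^{-1}\sum_iG_i^z\le W$, and hence $\|G^z\|_{(m)}\le\sqrt{MW}$. The mean value theorem and the inequality $t^{2z-2}\le1+t^{2z}$ give, for $G,G'\in\mathcal A$,
$$\|G^z-G'^z\|_{(m)}\le z\sqrt{1+2MW}\,\|G-G'\|_\infty.$$
With $\varrho=4z\sqrt{MW}$, it follows that $\mathcal N_2(\{G^z:G\in\mathcal A\},\varrho\alpha)\le\mathcal N_\infty(\mathcal A,\alpha)$. Symmetrization, (F2), (8) and Jensen's inequality now yield
$$\mathbb EZ\le\beta\sqrt{1+\mathbb EZ},\qquad\beta^2=O_z\!\left(\frac{Tk(j\log m+\log^4m)}{m}\right).$$
Since $j,k\le T$, a large $c_z$ makes $\beta$ at most any prescribed constant multiple of $\epsilon$. Once $\beta\le1$, the inequality implies $\mathbb EZ\le2\beta$. By (7), each $G_F^z$ has variance at most $M$. Applying (F3) with $t=\log(1/\delta)$ finishes the proof. □

### A.3 Proof of Theorem 7

*Proof.* We first show how to approximate $\tau_Y(x)$. Let $f$ be a hyperplane query with $R=f(x)>0$. For each of its pairs $(t,a)$, let $y\in Y$ minimize $|y_t-a|$. Replace the pair by $(t,y_t)$ if $|y_t-a|\le R/2$, and by $(0,R/2)$ otherwise. The new query is at most $2f$ on $Y$ and at least $R/2$ at $x$. Its ratio at $x$ is therefore smaller by a factor of at most $4^z$.

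The new query has the form $g$ or $\min\{g,\gamma\}$, where $g$ uses only hyperplanes through points of $Y$. For fixed $g$, the ratio at $x$ is largest when $\gamma=g(x)$. If $g$ has no hyperplanes, any $\gamma>0$ will do. Thus examining $(jn+1)^k$ queries yields a number $\widehat\tau_Y(x)\in[\tau_Y(x),4^z\tau_Y(x)]$.

The algorithm finds $B$ by enumeration and draws $O(\log(n/\delta))$ independent matrices $D$ from Lemma 4. For $x$ in a cluster $C$ with projection $Y$, it sets $s_x$ to $8\kappa$ times the average of $\widehat\tau_{DY}(Dy_x)$ over these matrices.

By Hoeffding's inequality, with probability at least $1-\delta/2$, every $x\in X$ satisfies the event of Lemma 4 for at least one eighth of the matrices. Then $s_x\ge\sigma^{\rm loc}_Y(y_x)$ for all $x$. Lemma 5 gives $\sum_{x\in C}s_x\le T$ for a suitable $T=O_z(\overline S/k)$. We may take $T\ge j+k$, since $\overline S/k\ge\binom{j+k}{k}\ge j+k$.

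Apply Lemma 6 to each cluster with accuracy $\epsilon/(1+2^z)$ and failure probability $\delta/(2k)$. Give each sampled occurrence of $x$ the weight $1/(mp_x)$. By Lemma 2, the errors of the clusters add up to at most $\epsilon\phi_F(X)$. The union has at most $km$ points, which is the stated size. □

## B PROOFS FOR THE LOWER BOUNDS

### B.1 Proof of Lemma 8

*Proof.* We follow the weight argument of Anonymous (2026, Lemma 12). Replace each $x_g$ by a set $X_g$ of $m_g$ distinct nearby points, and let $\mu_g=\min_{X_g}\phi_{F_g}$. If the points are close enough, continuity gives $\mu_g>0$ and
$$\phi_{F_g}(X_g)\le\tfrac76m_g\mu_g,\qquad\sum_{g'\ne g}m_{g'}\max_{X_{g'}}\phi_{F_g}\le\tfrac13m_g\mu_g.$$
Hence $m_g\mu_g\le\phi_{F_g}(X)\le\frac32m_g\mu_g$, and each $X_g$ contributes at least $2/3$ to $S(X)$.

For every $g$, the query $F_g$ shows that a $\frac14$-coreset puts weight at most $\frac54\cdot\frac32m_g<2m_g$ on $X_g$. If the coreset missed some $X_g$, its cost for $F_g$ would then be at most $\frac23m_g\mu_g<\frac34\phi_{F_g}(X)$. This is impossible. □

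### B.2 Proof of Lemma 9

*Proof.* Consider the set of *addresses*
$$\mathcal D(a,b,K)=\Big\{p\in\mathbb Z_{\ge0}^b:\sum_t\lfloor p_t/a\rfloor=K\Big\},\qquad|\mathcal D(a,b,K)|=a^b\binom{K+b-1}{K}.$$
The *address hyperplanes* of $p$ are $u_t=l$, for $t\in[b]$ and integers $l\ne p_t$ with $0\le l<a(\lfloor p_t/a\rfloor+1)$. There are $aK+b(a-1)$ of them, each at distance at least $1$ from $p$. They cover every other address $p'$. Indeed, either $\lfloor p'_t/a\rfloor<\lfloor p_t/a\rfloor$ for some $t$, or all these quotients agree and $p'_t\ne p_t$ for some $t$.

Put $A=8a+1$ and $R_s=A^{-2s}$, and write points as $(u,w)\in\mathbb R^b\times\mathbb R^q$. Fix an integer $T\ge1$. For each address $p$ and all $i\in[q]$, $v\in\{0,\dots,a-1\}$ and $s\in[T]$, create the location $(p,(v+R_s)e_i)$ with multiplicity $A^{s-1}$. Its query consists of:

- the address hyperplanes of $p$;
- the hyperplanes $w_i=v'$ for $v'\in\{0,\dots,a-1\}$;
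- the hyperplanes $w_i=v'+R_s$ for $v'\in\{0,\dots,a-1\}\setminus\{v\}$;
- the hyperplane $u_1=p_1+R_s$.

By (6), there are at most $k$ hyperplanes. The location is at distance exactly $R_s$ from their union.

Any other location has cost zero unless it has the same $p$ and $i$ and a level $s'\ne s$. Each such level has $a$ of these locations, at distance at most $\min\{R_s,R_{s'}\}$. Relative to the target, each contributes at most
$$A^{s'-s}\min\{1,A^{-2z(s'-s)}\}\le A^{-|s-s'|}.$$
These ratios sum to at most $2a/(A-1)=1/4$. The system is therefore separated, with $NT$ locations and mass $N(A^T-1)/(A-1)$.

If $n<N$, take $T=1$ and keep $n$ locations. Otherwise take the largest $T$ for which the mass is at most $n$. Then $T\ge1$ and $NA^{T+1}>n$, so $3T\ge1+\log(n/N)/\log A$. □

### B.3 Proof of Theorem 10

*Proof.* By Lemma 8, it suffices to find a separated system of mass at most $n$ with $\Omega(\min\{n,r^{-4}\Psi\})$ locations.

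*Case $k\le j$.* The set $\mathcal D(1,j+1,k)$, with unit multiplicities and its address hyperplanes, is a separated system with $\binom{j+k}{k}$ locations. If $n\le\binom{j+k}{k}$, we keep $n$ of them and are done.

Otherwise, also apply Lemma 9 with $a=1$, $K=k-2$ and $q=\lfloor j/k\rfloor$. Then
$$N=q\binom{j-q+k-2}{k-2}\ge\frac j{2k}\Big(1-\frac1k\Big)^{k-2}\binom{j+k-2}{k-2}\gtrsim\binom{j+k-1}{k-1}.$$
We also have $N\le j4^j$ and $j\binom{j+k-1}{k-1}\le k\binom{j+k}{k}$. Writing $\log n=\log N+\log(n/N)$, we obtain
$$\Psi\lesssim k^2\binom{j+k}{k}+kN\max\{\log(n/N),0\}.$$
One of the two systems therefore has $\Omega(k^{-2}\Psi)$ locations.

*Case $k>j$.* Take $q=1$, $b=j$ and $a=1+\lfloor k/(8j^2)\rfloor$. Let $K$ be the largest integer satisfying (6). Then
$$aK\ge k-2-(j+3)(a-1)\ge k-2-\frac k{2j}.$$
If $a=1$, then $K=k-2$. If $a>1$, then $k\ge8$. In both cases $K\ge0$. For $1\le i\le j-1$, the preceding display and (6) give
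$$(1-1/j)(k-2+i)\le a(K+i)\le k+j.$$
Since $N=\frac{a^2}{(j-1)!}\prod_{i=1}^{j-1}a(K+i)$, the lower estimate yields
$$N\ge\frac{a^2}e\binom{j+k-3}{j-1}\ge\frac{a^2j}{8ek}\binom{j+k}{k}\gtrsim\frac k{j^3}\binom{j+k}{k}.$$
The upper estimate yields $N\le a^2(e(k+j)/j)^j$. With $\lambda=\log(2+k/j)$, we thus have $\log N\lesssim j\lambda$ and $\log(8a+1)\lesssim\lambda$.

If $n<N$, Lemma 9 supplies $n$ locations. If $n\ge N$, then
$$\Psi\le k\binom{j+k}{k}\Big(1+\frac{\log n}{\lambda}\Big)\lesssim j^4N\left(1+\frac{\log(n/N)}{\log(8a+1)}\right),$$
and Lemma 9 supplies $\Omega(j^{-4}\Psi)$ locations. □
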